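# Superexponential Lower Bounds for Hill-Climbing Dependency Parsers

Claude

*Autonomous unpublished manuscript*

**Abstract**

McDonald and Pereira (2006) approximate second-order dependency parsing by hill climbing from the best projective tree. We determine the worst-case number of steps, on a logarithmic scale, when the climb is run to convergence. On $n$ words, their tree parser can take $n^{(1-o(1))n}$ steps and their multiple-parent parser $2^{\Theta(n^2)}$ steps. The lower bounds hold for every choice of improving steps, with integer scores of polynomially many bits. Exact parsing takes only $2^{O(n)}$ time. Under the Exponential Time Hypothesis, no algorithm computes the output of either approximation that quickly.

## 1 Introduction

A dependency structure links each word of a sentence to the words it modifies. When edges are scored independently, the best tree is a maximum spanning tree (McDonald et al., 2005). Scoring pairs of adjacent siblings makes the problem NP-hard (McDonald and Pereira, 2006), although the best projective tree can still be found in cubic time (Eisner, 1996).

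McDonald and Pereira therefore start from the best projective tree and change one head at a time while the score rises. A second version, designed for Danish, may also give a word an extra parent. Their termination argument is that the search space is finite. They note that the loop might take exponential time and suggest a cap on its length, which their experiments did not need. Zhang et al. (2014) later studied a randomized hill-climbing parser and counted its local optima under first-order scores.

Slow convergence is familiar in local search (Johnson et al., 1988). For many problems, every improving sequence from some starting point is exponentially long, and its end point is PSPACE-hard to compute (Schäffer and Yannakakis, 1991). Recent work obtains exponentially long sequences for constraint problems of pathwidth three, which are easy to solve exactly (Kaznatcheev and Volgering, 2026), and for 2-opt (Heimann et al., 2026). These recent constructions gain a constant factor in length per gadget. With a constant number of words per gadget, that approach would give $2^{\Theta(n)}$ steps. There are, however, $2^{\Theta(n\log n)}$ dependency trees and $2^{\Theta(n^2)}$ dependency graphs.

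In this paper we show that the finiteness argument gives the right order of exponent for both parsers, and the right leading constant for trees. We turn the parser into a programmable machine in which almost every word stores nearly $\log n$ bits. With multiple parents, the sentence stores $\Omega(n^2)$ bits. A counter running on this machine gives the long climbs. The counter can also drive an arbitrary computation, an idea we take from work on symmetric Hopfield networks (Orponen, 1996; Šíma et al., 2000). This gives conditional lower bounds for every algorithm that reproduces the parser's output.

## 2 Second-Order Parsing

The words are $0,\dots,n$, and $0$ is the root. A *dependency graph* is an acyclic graph on the words in which exactly the root has no parent. It is a *tree* if no word has two parents. If head $i$ has children $j_1,\dots,j_r$ on one side, listed from the head outward, that side scores

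$$s(i,-,j_1)+s(i,j_1,j_2)+\dots+s(i,j_{r-1},j_r).$$

The score of a graph is the sum over all heads and sides. Scores are integers written in binary, and logarithms have base 2. Running times omit factors polynomial in the input length.

### 2.1 Exact Parsing

For comparison we record a routine subset algorithm in the style of Held and Karp (1962).

**Proposition 1.** *The best tree can be found in time $4^n$, and the best graph in time $5^n$.*

**Proof.** A state $(U,W)$ consists of the processed words and the unprocessed words that already have a parent. Start from $(\emptyset,\{0\})$. A step chooses $h\in W$ and a child set $Y$ disjoint from $U\cup\{h\}$. It collects the score of $h$ with these children and passes to $(U\cup\{h\},(W\setminus\{h\})\cup Y)$.

Paths that process every word correspond to dependency graphs with a topological order. For trees, also require $Y\cap W=\emptyset$. Each word has five possible patterns of membership in $U,W,Y$, or four for trees. ■

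### 2.2 Approximate Parsing

A *tree climb* starts from a best projective tree. Each step replaces one edge $(i,j)$ by an edge $(i',j)$, keeps the structure a tree, and strictly raises the score. The climb ends when no such step exists. A *graph climb* may either replace or add one edge, and must keep the graph acyclic. McDonald and Pereira always take the step of largest gain. Our results cover every choice.

**Theorem 2.** *For every sufficiently large $n$, each of the following holds for some scores with $\mathrm{poly}(n)$ bits and a unique best projective tree.*

*(a) Every tree climb has at least $2^{\,n\log n-2n\log\log n-O(n)}$ steps.*

*(b) Every graph climb has $2^{\Omega(n^2)}$ steps.*

There are $(n+1)^{n-1}$ trees and at most $2^{n^2}$ graphs. The worst cases are therefore $n^{(1-o(1))n}$ and $2^{\Theta(n^2)}$.

One might hope to find the end of a climb without taking its steps. The *outcome problem* asks, given the scores, for the final structure of any one climb.

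**Theorem 3.** *Both outcome problems are PSPACE-hard. Moreover:*

*(a) Under the Exponential Time Hypothesis (ETH), no algorithm solves the tree problem in time $2^{o(n\log n)}$, or the graph problem in time $2^{o(n^2/\log n)}$.*

*(b) If the graph problem can be solved in time $2^{o(n^2)}$, then every language in deterministic linear space can be decided in time $2^{o(k)}$ on inputs of length $k$.*

## 3 Peg Machines

Both theorems follow from programs for one machine. It has a linearly ordered set of *discs*, which will become words, stacked on *pegs*, which will become their heads.

On a *left peg*, smaller discs lie above larger ones. On a *right peg*, larger discs lie above smaller ones. Each peg assigns a color, 0 or 1, to its base and to every disc, and colors must alternate from the base upward. This rule lets sibling scores lock a stack, because inserting or removing a disc below the top makes two equal colors adjacent.

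Two kinds of peg have names:

- A *tray* colors its base 0 and every disc 1, so it holds at most one disc.
- A *reel* is a left peg that starts with an interval of discs and only ever holds a final segment of that interval. The intervals of different reels are equal or disjoint.

Each disc starts on one peg, except that reels with equal intervals each have their own copies. A machine without such duplicates is *plain*.

Besides halting, there are two instructions:

- A *move* transfers the top disc of a peg $v$ to a peg $w$. The next instruction is an arbitrary function of that disc. When $v=w$ we call this a *look*.
- A *double move* lifts the top disc $x$ of $v$, transfers the top disc $x'$ of $v'$ to $w'$, and puts $x$ on $w$. It has one successor. It specifies a list of disjoint pairs of discs, and $(x,x')$ must be one of them, with $x<x'$.

We consider only machines that obey these rules and halt. The *control graph* joins each instruction to its possible successors. The *size* of a machine is the number of edges in this graph plus the number of pegs. It does not count the discs.

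A machine is *powered* if it comes with integer weights $\alpha(v,p)$, for disc $p$ on peg $v$, and a set of *paying* instructions, such that:

1. no executed instruction lowers the total weight;
2. every execution of a paying instruction raises it;
3. every cycle of the control graph contains a paying instruction.

**Lemma 4 (Simulation).** *From a powered machine with $N$ discs and size $Z$, one can compute in polynomial time scores for a sentence of $N+O(Z)$ words with a unique best projective tree. Every graph climb takes at least one step per executed move or double move. At its end, the heads of the disc words are the pegs on which the machine leaves them. If the machine is plain, the same holds for every tree climb. The sentence can be padded to any greater length.*

The proof is in Appendix A.

## 4 Counting: Long Climbs

**Lemma 5.** *Let $R\ge1$ and $m\ge2$, and let $N$ be a positive multiple of $m$. There is a powered machine with $N+Rm$ discs and size $O(Rm\log m)$ that executes at least $(m!)^{RN/m}$ paying instructions. Its weights have $O(RN\log m)$ bits, and it is plain if $R=1$.*

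**Proof.** Divide the discs $1,\dots,N$ into consecutive *layers* $1,2,\dots$ of size $m$. The machine has $R$ rows. Each row has a reel holding $1,\dots,N$, trays $T_1,\dots,T_{m+1}$, and right pegs $P_1,\dots,P_m$. The right pegs color discs by the parity of their layer. Each starts with a private dummy disc, smaller than 1 and counted as layer 0.

An *item* $(i,p)$ is the copy of disc $p$ in row $i$. Items are ordered by the number $t=(i-1)N+p$. The program begins at Start(1).

```
Start(i):
    move the top of the reel to T_1; go to Try(i,1)

Try(i,v), for v ≤ m:
    look at T_v and P_v
    if their top discs have the same layer parity:
        move T_v to T_{v+1}; go to Try(i,v+1)
    move T_v to P_v
    if there is a next item, in row i':  go to Start(i')
    move P_v to T_{v+1}; go to Try(i,v+1)

Try(i,m+1):
    look at T_{m+1}; if it holds the first item, halt
    find the peg P_v, in row i', whose top is the preceding item
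    double move: current item to its reel,
                 preceding item to T_{v+1} of row i'
    go to Try(i',v+1)
```

*Figure 1: The counter. Pegs belong to row $i$ unless stated otherwise.*

On entry to a Try block, the current item is on a tray, later items are on their reels, and earlier items are on right pegs. Each right peg has one disc from every completed layer of its row and at most one from the current layer. The parity test therefore detects whether a peg is already used in this layer, and all stacking rules are respected.

The program backtracks through all ways of matching each layer of each row with that row's $m$ pegs. There are $(m!)^{RN/m}$ complete placements.

*Size.* Only the search for the item preceding $(i,p)$ needs comment. If $p=1$, we seek disc $N$ in row $i-1$, which takes one look per peg.

If $p>1$, the top of each $P_v$ is a dummy or lies between $p-2m+1$ and $p-1$. One look recognizes a dummy. Any other top equals $p-1$ exactly when the two agree modulo $2m$. We compare the residues bit by bit, looking alternately at $T_{m+1}$ and $P_v$. This takes $O(\log m)$ control edges per peg.

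The double move uses one of three lists: the single pair $(1,N)$, the pairs $(p-1,p)$ with $p$ even, or those with $p$ odd. One more look selects the list.

*Power.* Give item $t$ weight $0$ on its reel and $v(m+2)^{RN-t}$ on $T_v$ or $P_v$. Dummies have weight 0. The paying instructions are those that bring an item to a new tray. Paying moves raise the weight, and the other moves preserve it. A double move with current item $t$ gains

$$(m+2)^{RN-t+1}-(m+1)(m+2)^{RN-t}>0.$$

Each block is acyclic and every entry to a Try block is a paying instruction, so every cycle pays. Finally, each complete placement is followed by a paying instruction. ■

**Proof of Theorem 2.** For (a), take $R=1$ and $m=\lfloor n/\log^2 n\rfloor$. Lemmas 4 and 5 use $N+O(n/\log n)$ words, so we can choose $N=n-O(n/\log n)$. The logarithm of the number of steps is at least

$$N\log(m/e)=n\log n-2n\log\log n-O(n).$$

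For (b), take $m=2$ and $R=N=\Theta(n)$. The sentence has $O(N)$ words and every climb has at least $2^{N^2/2}$ steps. ■

## 5 Computing the Outcome of a Climb

Let $\ell\geq4$ be a power of 4. Let $(R,m)$ be $(1,\sqrt\ell)$ or $(\ell,2)$, and put $S=R\ell\log m$. Thus $S=\frac12\ell\log\ell$ or $S=\ell^2$.

**Lemma 6.** *Fix a deterministic Turing machine with a read-only input and one binary work tape. Suppose it halts within $S$ work cells on a given input of at most $\ell^2$ bits. In time $\mathrm{poly}(\ell)$ one can build a powered peg machine, with size and number of discs $O(\ell)$, in which the final peg of a designated disc tells whether the input is accepted. It is plain if $R=1$.*

**Proof.** We first build a simulator without weights.

*Registers.* A register of range $O(\ell)$ has one private disc and one storage tray per value. A further tray holds the disc of the current value. A look at this tray jumps to a separate instruction for each value. Each of the following therefore takes $O(\ell)$ control edges:

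- setting a register to any function of one register;
- moving a disc between a fixed tray and a peg determined by one register;
- branching on any predicate of two registers, or of a register and the disc on a fixed tray.

For the last operation, jump on the first value and then look at the second, with two successors.

*Tape.* Group the work tape into symbols of $\log m$ bits. The Turing machine then has $O(\log m)$ states and $R$ rows of $\ell$ cells. Give each pair of a row and a symbol one left peg and one right peg. These color discs by parity, and each has a suitably ordered and colored private dummy at the bottom.

Cell $j$ of a row is represented by discs $2j-1$ and $2j$, lying together on a peg of its symbol. Cells before the head use right pegs, and the others use left pegs. Colors then always alternate. To initialize a row, pour a reel holding $1,\dots,2\ell$ onto its blank right peg, and from there onto its blank left peg.

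One register holds the state, the row and a symbol. Its range is $O(Rm\log m)=O(\ell)$. Another holds the column $j$. Two more hold the input position, so the input is read by predicates of two registers.

A Turing step is simulated as follows. Run through the symbols, lifting the top disc of each left peg in the row and replacing it unless it is $2j-1$. This finds the scanned symbol. Lift the cell's two discs onto trays and apply the transition. Put them on the new symbol's right peg if the head moves right, and on its left peg otherwise. If the head moves left, find the preceding cell by the same search among the right pegs and transfer it to its left peg.

This is a constant-length program in the three operations, so its size is $O(\ell)$. It ends by moving a flag disc to one of two trays, after $2^{O(S)}$ instructions.

*Power.* Add the counter of Lemma 5 on separate discs and pegs, with the same $R,m$ and with $N=c\ell$. Its size is $O(\ell)$. Since $m!\ge m^{m/2}$, it pays at least $2^{cS/2}$ times. For a large integer constant $c$, this exceeds the simulator's running time.

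Keep the next instruction of each program in a register. Alternately resume the counter through its next paying instruction, and the simulator for one instruction. Halt when the simulator halts. Saving and resuming add $O(\ell)$ control edges, and every cycle contains a paying instruction. Give all discs outside the counter weight 0. ■

**Proof of Theorem 3.** By Lemmas 4 and 6, the outcome on a sentence of $n=\Theta(\ell)$ words reveals the Turing machine's answer. Taking $\ell$ polynomial in the input length gives PSPACE-hardness.

ETH implies that 3-SAT with $k$ clauses cannot be decided in time $2^{o(k)}$ (Impagliazzo et al., 2001). Such a formula has $O(k\log k)$ bits and can be decided in $O(k)$ work space. For trees, take $\ell=\Theta(k/\log k)$, so that $n\log n=O(k)$. For graphs, take $\ell=\Theta(\sqrt{k\log k})$, so that $n^2/\log n=O(k)$. This proves (a).

For (b), apply the graph construction to a linear-space machine with $\ell=\Theta(\sqrt k)$. ■

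## 6 Discussion

Counting the search space gives essentially the best possible worst-case bound for both parsers, on a logarithmic scale. No better rule for choosing steps can change this. Under ETH, the approximate parse is even harder to compute in the worst case than the optimal one.

Sibling scores are necessary for the effect. With first-order scores, each replacement raises the score of the edge being moved, so climbs have $O(n^2)$ steps for trees and $O(n^3)$ for graphs. Features over word triples are not necessary: Appendix B obtains Theorem 2 within the feature templates of McDonald and Pereira.

These are worst-case results, with scores that depend on $n$. The scores must be very large, since every step gains at least 1, so the results are consistent with fast convergence on treebanks. The graph results use the fact that the original algorithm never simply deletes an edge. We have not determined the constant in $2^{\Theta(n^2)}$, or removed the factor $\log n$ from the ETH bound for graphs.

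## A Hill Climbing Simulates Peg Machines

We prove Lemma 4 by building the machine from scored lists with finite-state switches, removing the switches, and embedding the lists in a sentence. Anything not explicitly permitted has score $-\infty$ until the last step. A configuration is *legal* if its score is finite.

### A.1 Stations and Switches

A *system* has a set of *stations* and a linearly ordered set of *tokens*. Each station lists its tokens in order between markers $\vdash$ and $\dashv$. It scores $\sigma(x,y)$ for each adjacent pair, where $\sigma$ depends on the station. An *action* moves a token to a station that does not hold it, or copies it there for a fee $D$. We choose the positive integer $D$ in A.4.

A station may have one *switch*, which has a fixed place in the order and finitely many states. The current state appears in the list like a token. Its two neighbors are its *views*.

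A *right transition* from state $a$ to state $b\ne a$ is a further action, allowed when the right view belongs to a specified *guard* set. We require a finite constant $c$ such that

$$\sigma(x,b)=\sigma(x,a)+c\quad\text{for every left view }x.\tag{1}$$

Left transitions are symmetric. A system is *forced* if, from its initial configuration onward, there is never more than one improving action.

### A.2 A Forced System for the Machine

First normalize each double move. Add two empty left pegs that color the smaller disc of each listed pair 1, and color the base and all other discs 0. Give them the weights of $v$ and $w$ respectively. Route $x$ through them, using one ordinary move before the double move and one after. The machine stays powered and has size $O(Z)$. We may now assume that $v$ and $w$ hold no disc other than $x$, and that inserting $x'$ on either violates the color rule.

**Stations.** There is a controller $K$, a station for each peg, and a *relay* for each right peg. The tokens are the discs and some *keys*. The order is: left keys; switches of $K$, left pegs and relays; discs; switches of right pegs; right keys. Lists have these forms:

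| Station | List |
|---|---|
| $K$ or left peg | $\vdash$ keys, switch, discs $\dashv$ |
| relay | $\vdash$ keys, switch, keys $\dashv$ |
| right peg | $\vdash$ discs, switch, keys $\dashv$ |

On a peg, the marker at the far end of the discs is the base. Adjacent discs, or a disc and the base, are permitted with score 0 if their colors differ. A reel further permits only consecutive discs of its interval, and only its last disc beside the base. On peg $v$, add $\alpha(v,p)$ to every pair whose right member is disc $p$.

The discs on $K$ form its *hand*. Two adjacent discs there score $-\Omega$, and a disc followed by $\dashv$ scores 0.

**Wheels.** Four private keys $1<2<3<4$ form a *wheel* between a *caller* and a *callee*. Both stations permit the following pairs, with score 0:

$$(\vdash,1),\ (\vdash,2),\ (1,2),\ (1,3),\ (2,3),\ (2,4),\ (3,4).$$

Keys of different wheels may not be adjacent. The controller calls each left peg and each relay through a wheel of left keys. A relay calls its right peg through a mirrored wheel of right keys.

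The forbidden key sets are exactly $3$, $4$, $14$ and $34$. This leaves eight ways to divide the keys. In the table, view 0 means that the switch sees the marker.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Caller holds | ∅ | 2 | 24 | 234 | 1234 | 134 | 13 | 1 |
| Callee holds | 1234 | 134 | 13 | 1 | ∅ | 2 | 24 | 234 |
| Caller's view | 0 | 2 | 4 | 4 | 4 | 4 | 3 | 1 |
| Callee's view | 4 | 4 | 3 | 1 | 0 | 2 | 4 | 4 |

Only cyclically consecutive positions differ in one key. They form an induced cycle of the 4-cube, a code of the kind introduced by Kautz (1958).

**Phases.** Switches run scripts made of *phases*. A phase concerns one side of the switch. It consists of an opening transition, some token actions, and a guarded closing transition.

| Phase | Side | Permitted views | Closing guard |
|---|---|---|---|
| A | wheel | 0, 2, 4, 3 | view 3 |
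| B | wheel | 3, 1, 0 | view 0 |
| X | a peg's discs | all | the view has changed color |

Outside its phases, a wheel side permits only its current view. Outside X, a peg's disc side permits only views of the current color, which its state remembers. So outside X, no disc can enter or leave a peg. Each transition changes only one side, as (1) requires.

A peg repeats the script B, X, A. A relay repeats B on the left, then A and B on the right, then A on the left. Initially all wheels are at position 1, and each callee waits in its A phase. A caller performs a *call* by running A and B.

A call turns the wheel once:

1. The caller opens A. The wheel is confined to positions 1–3, and the callee closes A at position 3.
2. The callee runs B, confined to positions 3–5. At position 5 it runs X or, if it is a relay, calls its peg.
3. The callee opens A. The wheel is confined to positions 5–7, and the caller closes A at position 7.
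4. The caller runs B, confined to positions 7, 8, 1.

An idle wheel cannot turn, because its caller accepts none of its keys. Thus, apart from disc moves and copies, the only legal actions are the next action of this sequence and the reversal of the last key move.

**The clock.** At each moment, exactly one switch sees no key 4. Call it *active*. Give it score $\tau$, the number of actions since the controller's current call began, and give the other switches score 0. Here X contains one disc move.

Every call to a given peg follows the same sequence. So a switch's clock score depends only on its state and, during a phase, its view on the side of that phase. It can therefore be included in $\sigma$ without violating (1). Each forward action gains 1 on the clock, and each reversal loses 1. Also $\tau<c_0$ for an absolute integer constant $c_0$.

**The program.** Each call in the controller's program has its own states. They share a score $\varphi$ for the right view, with $\varphi(\dashv)=0$. An *ordinary call* to peg $v$ has $\varphi(p)=\alpha(v,p)$. Successive calls are joined by right transitions, which we call *links*.

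A move from $v$ to $w$ is an ordinary call to $v$ followed by one to $w$. There is one copy of the second call per successor instruction, selected by a link guarded by the disc in hand.

A double move consists of an ordinary call to $v'$, two special calls, and an ordinary call to $w'$. For each listed pair $(x,x')$, the special calls have these scores:

| Call to | $\varphi(x')$ | $\varphi(x)$ |
|---|---|---|
| $v$ | $\alpha(v',x')$ | $\alpha(v,x)+\alpha(v',x')+\Omega$ |
| $w$ | $\alpha(w',x')$ | $\alpha(w,x)+\alpha(w',x')+\Omega$ |

In every call, the intended transfer between peg and hand preserves the score apart from the clock. It therefore gains 1, and undoing it loses 1. In an ordinary call, any other disc move puts a second disc in the hand. This loses score if $\Omega>3\max|\alpha|+1$. In a special call, normalization makes every other disc move illegal.

Now consider the links. Only the middle link of an instruction changes the value of the hand, and the change equals that instruction's change in total weight.

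Delete the middle links of paying instructions. The remaining graph of calls is acyclic. Number its calls in topological order, and add $c_0$ times the number to the score of every state of the call. Each remaining link then gains score when used, despite resetting the clock. Multiply all weights $\alpha$ by an integer exceeding $c_0$ plus the largest added constant, and choose $\Omega$ afterward. The deleted links now gain score too.

**Duplicate reels.** In each class of equal reels, let one start full and the others empty. Before running the program, the controller calls each empty reel once, with $\varphi=-\infty$ on discs. These calls come first in the topological numbering.

An empty reel uses separate states for its first round, in which X is replaced by a filling phase. This phase permits every disc view and closes when the reel is full. If the reel holds $j$ discs of total weight $W$, the switch scores

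$$\tau+j/N+jD-W,$$

where $\tau$ is the clock value when the phase opens. Both $j$ and $W$ are determined by the view.

The only legal action on this reel's discs is to copy the next disc onto it, which gains $1/N$ after the fee. Add the final value of $jD-W$ to all later states of the reel, and count the whole filling as one action on the clock. The closing transition then gains at least 1.

All other copies have gains bounded independently of $D$ before the fee, so they lose score when $D$ is large. The system is therefore forced, and it executes the machine. Besides the discs, it has $O(Z)$ stations, keys, states and transitions. All finite scores are multiples of $1/N$.

### A.3 Removing the Switches

Replace each switch by one token per left transition, state and right transition, in that order. Each new token has a private *home* station, which scores 0 with or without it. The token of the initial state starts on the switch's station, and the others start at home. Pairs that skip over all the new tokens remain forbidden.

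Let $e$ be a right transition from $a$ to $b$, with constant $c$ in (1). Its gain at view $y$ is $\gamma(y)=c+\sigma(b,y)-\sigma(a,y)$. Restrict its guard to the views at which both states are legal and $\gamma(y)>0$. With $\varepsilon=1/(4N)$, set

$$\sigma(a,e)=\varepsilon,\qquad \sigma(x,e)=\sigma(x,a)+2\varepsilon,\qquad \sigma(b,e)=3\varepsilon-c$$

for each left view $x$. Set $\sigma(e,y)=\sigma(a,y)$ for $y$ in the guard. Treat left transitions symmetrically. The transition becomes four token moves,

$$(a)\to(a,e)\to(e)\to(b,e)\to(b),$$

with positive gains $\varepsilon,\varepsilon,\varepsilon,\gamma(y)-3\varepsilon$.

We check the alternatives. When every switch is represented by a single state token, actions on old tokens have their old gains. An outgoing transition token can be inserted exactly when that transition is improving. Inserting an incoming one gains $3\varepsilon-\gamma<0$.

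Suppose next that $e$ is the unique improving action of the old system, and consider the three intermediate lists. As a function of the positions of the old tokens, each scores at most the score with state $a$ plus a constant, with equality at the current positions. Hence no action on an old token improves. No transition at another station improves either.

Reversing one of the four moves loses score. Two states, or two transition tokens, cannot be adjacent. The only remaining action that can improve is to insert an outgoing left transition $e'$ in front of $(b,e)$. In that case $e'$ is the next action of the old system. At $(e',b,e)$ the same comparison with state $a$ applies, and the only improving action removes $e$. This gives $(e',b)$, the first intermediate list of $e'$.

Finally, copying a new token gains at most $\varepsilon-D<0$. So every maximal improving sequence follows the old system to its end.

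### A.4 Starting from the Best Projective Tree

Number the stations $1,\dots,r$, including the homes, with $K$ first. The sentence is

$$0,\quad h_1,\dots,h_{r+1},\quad \vdash_1,\dots,\vdash_r,\quad\text{the tokens},\quad \dashv_{r+1},\dots,\dashv_1 .$$

It has $N+O(Z)$ words. Call the tokens and the words $\vdash_i$ *movable*, and let $t$ be their number. Each lies on exactly one station in the initial configuration.

**Constants.** A token is *early* for a station if it belongs to that station's initial list or can legally be inserted into it. Let the integer $C\ge1$ bound the absolute values of each station's finite scores on pairs of its early tokens and markers.

The fee $D$ enters $\sigma$ only through the filling and later states of duplicate reels and the transitions incident to them. None of their tokens is early on its reel. So $C$ is independent of $D$. Put $\Gamma=5C$, and choose $D>\Gamma t+3C$ large enough for A.2.

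**Scores.** Set $s(0,-,h_1)=0$. For $i\le r$, set

$$s(h_i,-,h_{i+1})=0,\qquad s(h_i,x,y)=\sigma_i(x,y),\qquad s(h_i,h_{i+1},x)=\Gamma\,\nu_i(x).$$

The last rule applies only to members $x$ of the initial list of station $i$, including its markers. Here $\nu_i(x)$ counts the movable words of that list from $x$ onward.

The word $h_{r+1}$ is the *loader*. It permits, with score 0, exactly the child lists consisting of a prefix of the movable words followed by $\dashv_{r+1}$. This is a condition on adjacent children.

Lastly, subtract $D$ from every triple whose final word is movable. This leaves the gains of edge replacements unchanged and charges the fee for additions.

**The start.** In a legal graph, each immovable word other than the root has a fixed head, and movable words are leaves. Acyclicity is therefore automatic. An edge from $h_i$, with $i\le r$, to a movable word crosses the edge from $h_{r+1}$ to $\dashv_{r+1}$. So the only legal projective tree attaches every movable word to the loader.

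**Loading.** We claim that the movable words go to their initial stations one at a time, from right to left. Suppose this has happened so far and the loader still has a movable child. Each station then holds a suffix of its initial list. Call the place just after $h_{i+1}$ the *front* of station $i$.

- Only the last movable child can leave the loader. It precedes all loaded words, so it must enter at a front. Only its initial station permits this, and the gain is at least $\Gamma-C>0$.
- A loaded word cannot enter another station's front. If it leaves a front, it loses at least $\Gamma-C$ and regains at most $3C$. This covers returns to the loader, which are possible only for the leftmost loaded word.
- Any other move has the same neighbors, and so the same gain, as in the initial configuration. The only improving action there inserts the controller's first opening transition directly after $\vdash_1$. That word is loaded last.
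- An addition gains at most $\Gamma t+3C-D<0$.

This proves the claim.

**The run.** After loading, the legal steps are the actions of the system, together with attaching $\vdash_1$ to the loader. The latter loses at least $\Gamma-C$ as a replacement and $D$ as an addition. Every graph climb therefore executes the machine. For a plain machine no addition ever improves, so tree climbs and graph climbs coincide.

To pad the sentence, append words that may attach only to the word before them. Multiply all scores by $4N$ to make them integers. Replace $-\infty$ by $-M$, where $M$ exceeds $2(n+1)^2$ times the largest absolute finite score. Every illegal graph then scores below every legal one. All these numbers are computable in polynomial time. This proves Lemma 4. ■

## B Word-Triple Features Are Not Needed

The features of McDonald and Pereira include head–child word pairs, sibling word pairs, and part-of-speech triples conjoined with sibling distance. When all words are distinct, these can express any score of the form

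$$s(i,k,j)=a(i,j)+b(k,j)+c(t_i,t_k,t_j,[j=k+1]),$$

where $t_i$ is the tag of word $i$.

**Proposition 7.** *Theorem 2 holds for scores of this form, with a number of tags independent of $n$.*

**Proof.** Use $a$ to forbid the edges that the construction never permits. On the other edges, let it carry the fee and the weights $\alpha$. Consider adjacent children $k,j$ permitted under a head $i$ other than the loader.

If $k=-$, or if the pair contains a marker, some $h_{i+1}$ or a token from A.3, at most one such head can use the pair. So $b$ can supply the rest of its score. A pair of keys scores the same wherever both are permitted, and a key beside a disc is always forbidden. So $b$ handles these too.

For two discs, the remaining score depends only on the kind of station, the discs' colors there and, on reels, whether they are consecutive. The counter uses a bounded number of colorings: constant, disc parity, layer parity, and one for each of its three lists of pairs. Tag each station by its kind and coloring, and each disc by all its colors. Then $c$ supplies this score.

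Implement the prohibitions in $b$ by $-M$. Give the loader, $\vdash_1$ and $\dashv_{r+1}$ their own tags, so that $c$ can restrict the loader to its permitted lists. Set $b(k,\dashv_{r+1})=0$. Each movable word $j$ has only one permitted predecessor $k$ under the loader, possibly $k=-$, so set $a(h_{r+1},j)=-D-b(k,j)$.

Finally, implement the prohibitions in $a$ and $c$ by a penalty that dominates all other terms together. Legal graphs keep their scores, and every illegal graph scores below all of them. ■
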